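# A Short Proof of the Complexity of Prioritized Default Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Priorities between default rules select some of the extensions of a default theory as preferred. Rintanen located cautious reasoning with finite propositional theories in three such logics in the polynomial hierarchy. It is $\Pi_2^p$-complete in the logics of Brewka and of Baader and Hollunder. In the lexicographic logic it is $\Delta_3^p$-complete for total priorities and in $\Pi_3^p$ for partial priorities. We give a short proof of this classification. The lower bounds come from one construction, in which a default rule acts as an oracle query, and they assume neither Krentel's completeness theorem nor the hardness of Reiter's logic. The same construction shows that the lexicographic logic with partial priorities is $\Pi_3^p$-complete, which Rintanen left open.

## 1. Introduction

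A default theory (Reiter, 1980) may have many extensions, because its rules may conflict. An ordering on the rules can be used to choose among them. Brewka (1994) and Baader and Hollunder (1995) consult the ordering while an extension is being built. Rintanen (1998b) uses it to compare finished extensions lexicographically. In each case, *cautious reasoning* is the problem of deciding whether a formula belongs to all preferred extensions.

The main result of Rintanen (1998a) is the following classification for finite propositional theories.

| logic | priorities | complexity | proved here in |
|---|---|---|---|
| Brewka (normal theories); Baader and Hollunder | partial | $\Pi_2^p$-complete | Theorem 4.4 |
| lexicographic | total | $\Delta_3^p$-complete | Theorems 5.2 and 5.3 |
| lexicographic | partial | in $\Pi_3^p$ | Theorem 5.2 |

The difficult entry is $\Delta_3^p$-hardness. Its original proof has two stages. A theorem of Krentel (1992) turns an oracle computation into a lexicographic optimization problem for quantified Boolean formulae, and that problem is then translated into default logic.

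We show that the intermediate problem is unnecessary. Consider the two defaults

$$\frac{\alpha:a}{a}\qquad\text{and}\qquad\frac{\top:\neg a}{\neg a}.$$

They behave like an oracle that may always answer "no", but may answer "yes" only when it has a proof. With one such pair for each query of a machine, the extensions describe the runs in which no "yes" is wrong. The priorities then select the run in which no answer is wrong.

The same pairs give $\Pi_2^p$-hardness for the other two logics. If some pairs are left unordered, they act as universal choices, and we obtain $\Pi_3^p$-hardness for the last row of the table. For the upper bounds on the third level we read an extension as a binary number and use binary search.

Sections 2 and 3 contain the preliminaries and the lemma behind the lower bounds. Sections 4 and 5 prove the classification. Section 6 compares the proof with the original and credits the ideas it borrows. We do not revisit Rintanen's results on syntactically restricted theories.

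## 2. Preliminaries on Computational Complexity

We use the classes $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$, $\Delta_3^p=\mathrm{P}^{\Sigma_2^p}$ and $\Sigma_3^p=\mathrm{NP}^{\Sigma_2^p}$, and write $\Pi_i^p=\text{co-}\Sigma_i^p$. Hardness refers to polynomial time many-one reductions. Truth assignments to tuples of variables are identified with bit strings.

Two textbook facts are needed.

1. Every $K\in\Sigma_2^p$ has the form $\{s\mid \exists y\forall z\,R(s,y,z)\}$, where $R$ is decidable in polynomial time and the lengths of $y$ and $z$ are given by polynomials in $|s|$ (Stockmeyer, 1976; Wrathall, 1976).
2. For a fixed polynomial time predicate, a Boolean circuit that computes it on inputs of length $n$ can be built in time polynomial in $n$ (Cook, 1971; Ladner, 1975).

They combine into the usual normal form.

**Lemma 2.1** *Let $K\in\Sigma_2^p$ be a set of pairs of bit strings. From a string $w$ and a tuple $U$ of variables one can compute in polynomial time a formula $\alpha(U,Y,Z)$, with new variables $Y$ and $Z$, such that for all assignments $u$ to $U$,*

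$$(w,u)\in K\iff\exists y\,\forall z\;\alpha(u,y,z).$$

*Proof:* Build the circuit for $R((w,u),y,z)$ with $w$ fixed, and add to $Z$ a variable for each gate. Let $\alpha$ say: if every gate variable has the value prescribed by the inputs of its gate, then the output is 1. □

## 3. Preliminaries on Default Logic

A *default theory* $\Delta=\langle D,W\rangle$ has a finite set $W$ of propositional formulae and a finite set $D$ of *defaults* $\alpha{:}\beta_1,\dots,\beta_k/\gamma$. Here $\alpha$ is the *prerequisite* and $\gamma$ the *conclusion*. A theory is *normal* if all its defaults have the form $\alpha{:}\gamma/\gamma$. We write $Cn(S)$ for the set of logical consequences of $S$.

A set of formulae *blocks* a default if it entails some $\neg\beta_j$. The default is *applied* in the set if the set entails $\alpha$ and does not block it. We take the semiconstructive characterization of extensions (Reiter, 1980, Theorem 2.1) as the definition, with logical closure postponed to the end.

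**Definition 3.1** *The* stages *of $\langle D,W\rangle$ relative to a set $E$ of formulae are $S_0=W$ and*

$$S_{i+1}=S_i\cup\{\text{conclusion of }\delta\mid \delta\in D,\ S_i\text{ entails the prerequisite of }\delta,\ E\text{ does not block }\delta\}.$$

*The set $E$ is an* extension *if $E=Cn(\bigcup_i S_i)$.*

**Lemma 3.2** *Every extension is $Cn(W\cup C)$ for some set $C$ of conclusions. Given $C$, one can decide in polynomial time with an NP oracle whether this set is an extension, which defaults are applied in it, and whether it contains a given formula.*

*Proof:* The stages add only conclusions, so they are constant after at most $|D|$ steps. Compute them and test whether the last one is equivalent to $W\cup C$. This and the other two questions take polynomially many entailment tests. □

All our lower bounds use theories of the following kind.

**Definition 3.3** *Let $v_1,\dots,v_n$ be distinct variables. For each $i$ let $\alpha_i$, the* guard *of $v_i$, be a formula that contains none of $v_i,\dots,v_n$. Guards may contain variables outside the list. The corresponding* guarded theory *has $W=\emptyset$ and the defaults*

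$$\delta(v_i)=\frac{\alpha_i:v_i}{v_i},\qquad \delta(\neg v_i)=\frac{\top:\neg v_i}{\neg v_i}\qquad(1\le i\le n).$$

*A* valuation *is a set $S=\{l_1,\dots,l_n\}$ with $l_i\in\{v_i,\neg v_i\}$. It is* supported *if $S\models\alpha_i$ whenever $v_i\in S$.*

If $S$ is supported, then the prerequisite of $\delta(l_i)$ already follows from $l_1,\dots,l_{i-1}$, because it does not contain $v_i,\dots,v_n$.

**Lemma 3.4** *The extensions of a guarded theory are the sets $Cn(S)$ for supported valuations $S$. The default $\delta(l)$ is applied in $Cn(S)$ if and only if $l\in S$.*

*Proof:* Let $S$ be the last stage of an extension $E=Cn(S)$. It is a set of literals. It is consistent, for otherwise $E$ would block every default and $S$ would be empty. If $v_i\notin S$, then $S\not\models v_i$, so $\delta(\neg v_i)$ is not blocked and $\neg v_i\in S$. If $v_i\in S$, then some stage entails $\alpha_i$. Hence $S$ is a supported valuation.

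Conversely, let $S=\{l_1,\dots,l_n\}$ be supported. The defaults that $Cn(S)$ does not block are $\delta(l_1),\dots,\delta(l_n)$, and all of them are applied. By induction $\{l_1,\dots,l_i\}\subseteq S_i\subseteq S$ for $i\le n$, so the last stage is $S$. □

## 4. The Logics of Brewka and of Baader and Hollunder

Priorities are a strict partial order $\mathcal P$ on $D$. If $\delta\mathcal P\delta'$, we say that $\delta$ *precedes* $\delta'$; it then has the higher priority. A default is *active* in $S$ if it is applied in $S$ and $S$ does not entail its conclusion.

**Definition 4.1 (Baader and Hollunder, 1995)** *The $\mathcal P$-preferred$^{BH}$ extensions are defined as in Definition 3.1, except that $\delta$ contributes to $S_{i+1}$ only if no default that precedes it is active in $S_i$.*

**Definition 4.2 (Brewka, 1994)** *Let $\langle D,W\rangle$ be normal. Choose a strict total order $\mathcal T\supseteq\mathcal P$ on $D$. Starting from $W$, repeatedly add the conclusion of the $\mathcal T$-first active default, until none is active. The logical closures of the sets obtainable in this way are the $\mathcal P$-preferred$^{B}$ extensions.*

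We write $\Delta\models^{BH}_{\mathcal P}\phi$ and $\Delta\models^{B}_{\mathcal P}\phi$ when $\phi$ belongs to all preferred extensions of the respective kind.

**Lemma 4.3** *For a guarded theory and $\mathcal P=\emptyset$, the preferred extensions of either kind are exactly the extensions.*

*Proof:* For Definition 4.1 this is immediate. Brewka's procedure adds a literal only if it is consistent with the earlier ones, adds $v_i$ only if its guard is entailed, and does not stop while some $v_i$ is undecided. It therefore ends in a supported valuation. Conversely, it produces the supported valuation $\{l_1,\dots,l_n\}$ when $\mathcal T$ begins with $\delta(l_1),\dots,\delta(l_n)$. □

**Theorem 4.4** *For strict partial orders $\mathcal P$, testing $\Delta\models^{BH}_{\mathcal P}\phi$ is $\Pi_2^p$-complete, and so is testing $\Delta\models^{B}_{\mathcal P}\phi$ for normal $\Delta$.*

*Proof:* To refute $\models^{BH}_{\mathcal P}$, guess a set $C$ of conclusions and proceed as in Lemma 3.2 with the modified stages. To refute $\models^{B}_{\mathcal P}$, guess $\mathcal T$ and run Brewka's procedure, which uses each default at most once. In both cases check that the result does not entail $\phi$. With an NP oracle this takes polynomial time, so both problems are in $\Pi_2^p$.

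Let $A\in\Pi_2^p$ and let $w$ be an input. Lemma 2.1 with empty $U$ gives $\alpha(Y,Z)$ such that $w\notin A$ if and only if $\exists y\forall z\,\alpha(y,z)$. List the variables of $Y$ with guard $\top$, followed by a new variable $a$ with guard $\alpha$. Some supported valuation contains $a$ if and only if $w\notin A$. By Lemmas 3.4 and 4.3, $w\in A$ if and only if $\neg a$ belongs to all $\emptyset$-preferred extensions, in either logic. □

## 5. The Lexicographic Logic

A strict total order $\mathcal T$ on $D$ assigns a *rank* to each extension $E$. List the defaults in the order $\mathcal T$, write 1 for those applied in $E$ and 0 for the others, and read the result as a binary number with the first bit most significant.

**Definition 5.1 (Rintanen, 1998b)** *An extension is $\mathcal P$-preferred$^L$ if, for some strict total order $\mathcal T\supseteq\mathcal P$ on $D$, no extension has a greater rank. We write $\Delta\models^L_{\mathcal P}\phi$ if $\phi$ belongs to all $\mathcal P$-preferred$^L$ extensions.*

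The original wording requires, for every extension $E'$, that each default applied in $E'$ but not in $E$ be preceded in $\mathcal T$ by one applied in $E$ but not in $E'$. This says that the first difference, if there is one, favors $E$. The two wordings therefore agree.

### 5.1 Upper Bounds

**Theorem 5.2** *Testing $\Delta\models^L_{\mathcal P}\phi$ is in $\Delta_3^p$ for strict total orders $\mathcal P$, and in $\Pi_3^p$ for strict partial orders $\mathcal P$.*

*Proof:* Let $\mathcal P$ be total. By Lemma 3.2, the questions "is there an extension of rank at least $k$?" and "is there one of rank at least $k$ that omits $\phi$?" are in $\Sigma_2^p$. Binary search with the first question finds the greatest rank $k<2^{|D|}$ in $|D|$ queries; it returns $k=0$ if there are no extensions. Then $\Delta\models^L_{\mathcal P}\phi$ if and only if the second question has the answer "no" for this $k$.

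For partial $\mathcal P$, we have $\Delta\not\models^L_{\mathcal P}\phi$ if and only if $\Delta\not\models^L_{\mathcal T}\phi$ for some total $\mathcal T\supseteq\mathcal P$. Guessing $\mathcal T$ and running the above algorithm puts this problem in $\Sigma_3^p$. □

### 5.2 Hardness with Total Priorities

**Theorem 5.3** *Testing $\Delta\models^L_{\mathcal T}\phi$ for strict total orders $\mathcal T$ is $\Delta_3^p$-hard, even if $\Delta$ is normal, $W=\emptyset$, and $\phi$ is a variable.*

*Proof:* Let $M$ be a deterministic polynomial time machine with an oracle $O\in\Sigma_2^p$. We may assume that $O$ has a member and a nonmember. By adding a clock and dummy queries, we arrange that on input $w$ the machine runs in polynomial time and asks exactly $m$ queries whatever answers it gets, where $m$ is a polynomial in $|w|$. We let its last query be a fixed member of $O$ if it is about to accept, and a fixed nonmember otherwise. Thus, if $t_1\cdots t_m$ are the answers in the correct run, then $M$ accepts $w$ if and only if $t_m=1$.

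Let $q(w,b)$ be the query asked after the answers $b$, for $|b|<m$. It is computable in polynomial time, so the set of pairs $(w,b)$ with $q(w,b)\in O$ is in $\Sigma_2^p$. For $i=1,\dots,m$, Lemma 2.1 gives a formula $\alpha_i(a_1,\dots,a_{i-1},Y_i,Z_i)$, with new variables $Y_i,Z_i$ for each $i$, such that

$$q(w,b_1\cdots b_{i-1})\in O\iff\exists y\,\forall z\;\alpha_i(b_1,\dots,b_{i-1},y,z).\tag{1}$$

Let $\Delta$ be the guarded theory that lists the variables of $Y_1,\dots,Y_m$ with guard $\top$, followed by $a_1,\dots,a_m$ with guards $\alpha_1,\dots,\alpha_m$. Let $\mathcal T$ be any strict total order that begins with $\delta(a_1),\dots,\delta(a_m)$. The construction takes polynomial time.

Call $b\in\{0,1\}^m$ *sound* if $q(w,b_1\cdots b_{i-1})\in O$ whenever $b_i=1$. The tuples $Y_i$ can be assigned independently. Hence, by (1), the sound strings are exactly the values that supported valuations give to $a_1,\dots,a_m$. By Lemma 3.4 these values are the leading $m$ bits of the ranks of the extensions.

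The string $t$ is sound. Let $b$ be another sound string, and let $i$ be the first position where they differ. Both runs ask the same $i$th query, so $b_i$ is a wrong answer. By soundness $b_i=0$, and so $t_i=1$. Thus $t$ is the greatest sound string.

It follows that preferred$^L$ extensions exist, and that they give $a_1,\dots,a_m$ the values $t$. Therefore $\Delta\models^L_{\mathcal T}a_m$ if and only if $M$ accepts $w$. □

This completes the proof of the classification in Section 1.

### 5.3 Hardness with Partial Priorities

A small addition to the reduction matches the second bound in Theorem 5.2.

**Theorem 5.4** *Testing $\Delta\models^L_{\mathcal P}\phi$ for strict partial orders $\mathcal P$ is $\Pi_3^p$-complete. Hardness holds even if $\Delta$ is normal, $W=\emptyset$, and $\phi$ is a variable.*

*Proof:* Membership is Theorem 5.2. Let $A\in\Pi_3^p$. Take a nondeterministic oracle machine for its complement, supply its choices as a second input, and exchange acceptance and rejection. This gives a deterministic polynomial time machine $M$ with a $\Sigma_2^p$ oracle, and a polynomial $p$, such that $w\in A$ if and only if $M$ accepts $(w,x)$ for all $x\in\{0,1\}^{p(|w|)}$.

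Repeat the preceding construction with a tuple $X$ of variables for $x$. That is, apply Lemma 2.1 with $U=(X,a_1,\dots,a_{i-1})$, and put the variables of $X$ at the front of the list with guard $\top$. Let $\mathcal P$ order the other defaults totally as before, and leave the defaults for $X$ incomparable with everything.

Two extensions that give $X$ the same value $x$ apply the same defaults for $X$. Every total $\mathcal T\supseteq\mathcal P$ therefore compares them as $\mathcal P$ does. By the preceding proof, a preferred$^L$ extension with value $x$ contains $a_m$ if and only if $M$ accepts $(w,x)$.

Every $x$ occurs in some preferred$^L$ extension. To see this, choose $\mathcal T\supseteq\mathcal P$ that begins with the defaults $\delta(l)$ for the literals $l$ over $X$ that are true under $x$. Some extension applies all of them, since making all other listed variables false gives a supported valuation. An extension of greatest rank then also applies all of them.

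Hence $\Delta\models^L_{\mathcal P}a_m$ if and only if $w\in A$. □

## 6. Related Work

Theorems 4.4, 5.2 and 5.3 are due to Rintanen (1998a). Three parts of his proof are no longer needed; the numbers in this list refer to his article.

- **The intermediate optimization problem.** His lower bound imports Krentel's (1992) theorem (Theorem 5.10) and translates its problem into default logic (Lemmas 5.11 and 5.12). There every assignment gives an extension, and an extra default of top priority singles out the feasible ones. Here the prerequisites do this filtering query by query, so a single reduction leads from the machine to the theory.
- **The construction of the unique preferred extension.** His $\Delta_3^p$ upper bound uses one induction for uniqueness (Lemma 5.4) and another for the correctness of a greedy procedure (Theorem 5.15). Searching for the greatest rank needs neither.
- **The separate treatment of partial orders.** His $\Pi_3^p$ upper bound uses an auxiliary language ENC and two decision procedures (Lemmas 5.6 and 5.8, Theorem 5.7). Here it follows from the total case by guessing an order.

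Several of our ingredients are known. The observation that the correct answers form the greatest string without a wrong "yes" is the central idea of Krentel (1988). Creignou, Pichler and Woltran (2018) give a direct account of it for $\Delta_2^p$, through a maximization problem for nondeterministic machines. Writing one formula per query, with variables for the earlier answers, follows the nested satisfiability problems of Gottlob (1995). Beyersdorff, Meier, Thomas and Vollmer (2012) encode such a problem with one default per query, to prove $\Delta_2^p$-hardness for a monotone fragment of default logic without priorities.

The theory in Theorem 4.4 is essentially that of Gottlob (1992), which Rintanen also uses, and guarded theories are an iterated form of it. The $\Pi_2^p$-hardness of Reiter's logic was also shown by Stillman (1992), and Liberatore (2007) gives another proof. Gate variables as in Lemma 2.1 go back to Tseitin (1968). Binary search for an optimal value is standard; Leone et al. (2006) use it for answer sets with weak constraints.

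What we add is the observation that guarded defaults under lexicographic priorities carry out Krentel's argument directly, together with Theorem 5.4. Rintanen states the $\Pi_3^p$-hardness question as open after his Corollary 5.16, and we know of no earlier answer.

## 7. Conclusions

We have derived the complexity of cautious reasoning with finite propositional theories in three prioritized default logics from the definitions and two textbook facts. The proof shows where the complexity of the lexicographic logic comes from. Freely chosen literals and prerequisites certify positive answers to $\Sigma_2^p$ queries, ordered defaults force a sequence of such queries to be answered correctly, and unordered defaults add universal choice. The problem is accordingly $\Delta_3^p$-complete for total priorities and $\Pi_3^p$-complete for partial ones. Cautious reasoning in Reiter's logic is in $\Pi_2^p$ by Lemma 3.2, so neither version has a polynomial time translation into it unless $\Sigma_2^p=\Pi_2^p$.
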